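# The radius of convergence of the Kahya–Chen method for unconstrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Kahya–Chen method for finding a zero $x^*$ of a derivative $F'$, assuming that $F''(x^*)\ne0$ and that $F''(x^*)^{-1}F''$ is center-Lipschitz at $x^*$ with constant $\ell$ on a ball of radius $R$. For real functions we determine the worst-case radius of convergence exactly when $\ell R\le128/75$, and show that it lies between $0.64/\ell$ and $0.644/\ell$ for all larger $R$. The radius known previously was $6/(23\ell)\approx0.26/\ell$. For complex functions we obtain the radius $\min\{R,2/(5\ell)\}$. We also give a sharp semi-local criterion under a Lipschitz condition, and numerical examples.

*2020 Mathematics Subject Classification*: 65H05, 65K05, 90C30.

*Key words and phrases*: univariate optimization, modified secant method, radius of convergence, center-Lipschitz condition, semi-local convergence.

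## 1. Introduction

Let $S$ be $\mathbb R$ or $\mathbb C$, and let $F$ be twice differentiable on a convex set $D\subseteq S$. Univariate minimization, and in particular the line search in a multivariate problem, leads to the equation

$$F'(x)=0.\tag{1.1}$$

Newton's method for (1.1) needs $F''$. The secant method avoids $F''$ but makes no use of the values of $F$. Kahya and Chen [4] use these values in the iteration

$$x_{n+1}=x_n-\frac{F'(x_n)}{A_n},\qquad A_n=A(x_{n-1},x_n),\qquad A(y,x)=\frac{2\,[F(y)-F(x)-F'(x)(y-x)]}{(y-x)^2}.\tag{1.2}$$

Thus $x_{n+1}$ is the vertex of the parabola matching $F(x_{n-1})$, $F(x_n)$ and $F'(x_n)$. The same interpolation underlies Yuan's modified BFGS method [8]. For smooth $F$ with $F''(x^*)F'''(x^*)\ne0$, the order of (1.2) at a solution $x^*$ is $(1+\sqrt5)/2$ [4].

Argyros [1] gave a local and a semi-local analysis of (1.2). His local hypotheses are

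$$F'(x^*)=0,\qquad F''(x^*)\neq0,\qquad |F''(x^*)^{-1}(F''(x)-F''(x^*))|\le\ell|x-x^*|\quad(x\in D).\tag{1.3}$$

He obtained the radius of convergence $6/(23\ell)$, provided that $D$ contains the closed ball of that radius about $x^*$. We know of no larger radius for (1.2) under (1.3).

For related methods, Traub and Woźniakowski [7] found the optimal radius of Newton's method under a Lipschitz condition, and convergence balls of the secant method were estimated in [6, 2]. Radii of this kind come from showing that every step reduces the error. Basins of the secant method for individual polynomials are studied dynamically in [3].

The one-step argument raises $6/(23\ell)$ to $2/(5\ell)$ (Theorem 2.2), and it can go no further. Our main result, Theorem 2.3, passes this barrier on the real line. Suppose that $D$ contains the open interval of radius $R$ about $x^*$. Then the worst-case radius of convergence under (1.3) is exactly

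$$\min\Big\{R,\ \frac{\sqrt{\ell^2R^2+6\ell R}-\ell R}{3\ell}\Big\}\qquad\text{if }\ell R\le\frac{128}{75}.$$

For every larger $R$, including $R=\infty$, it lies in $[0.64/\ell,\,0.644/\ell]$; we do not determine its exact value there. On such domains the radius is more than $2.45$ times that of [1]. It is also strictly larger than the worst-case radii of Newton's method and the secant method under the same hypotheses (Remark 2.8).

The errors need not decrease in this ball: two consecutive iterates can lie far outside it. The proof uses the fact that a long step forces restrictions on $F$, and these restrictions control the following steps.

Section 2 contains the local results, followed by a semi-local theorem proved by the classical majorant technique. Section 3 contains the examples.

## 2. Convergence analysis

We write $U(w,r)$ and $\bar U(w,r)$ for open and closed balls in $S$. The points $x_{-1},x_0$ are always distinct. If $F'(x_n)=0$, the iteration stops and we put $x_m=x_n$ for $m>n$. Under our hypotheses $F''$ is bounded on segments, so Taylor's formula gives

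$$A(y,x)=2\int_0^1\theta\,F''(y+\theta(x-y))\,d\theta.\tag{2.1}$$

In the local proofs we replace $F$ by $u\mapsto\ell^2F''(x^*)^{-1}(F(x^*+u/\ell)-F(x^*))$. This change commutes with (1.2) and multiplies all distances by $\ell$. We may therefore assume

$$x^*=0,\qquad F(0)=F'(0)=0,\qquad |F''(u)-1|\le|u|.\tag{2.2}$$

These conditions are preserved by the reflection $u\mapsto-u$. For a pair $(y,x)$ of distinct points of $D$ we write

$$p=|y|,\qquad q=|x|,\qquad A=A(y,x),\qquad z=x-F'(x)/A.$$

By (2.2), $F'(x)=xB$ with $|B-1|\le q/2$. Hence $F'$ has no other zero in $D\cap U(0,2)$.

**Lemma 2.1.** *Assume (2.2) and $2q+p<3$. Then $|A-1|\le(2q+p)/3$ and*

$$|z|\le W(p,q):=\frac{q(7q+2p)}{2(3-2q-p)}.$$

*If $S=\mathbb R$ and $zx>0$, then also*

$$|z|\le V(p,q):=\frac{q(7q+2p)}{2(3+2q+p)}\le q.$$

*Both $W$ and $V$ increase with $p$ and $q$.*

*Proof.* Put $m=(2q+p)/3$. Formula (2.1) gives $|A-1|\le m$. Since $z=x(A-B)/A$, we get $|z|\le q(m+q/2)/(1-m)=W(p,q)$. In the real case $A,B>0$, and $z/x=1-B/A\le1-(1-q/2)/(1+m)$. Multiplying by $q$ gives $V(p,q)$. Monotonicity is clear from these expressions. ∎

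**Theorem 2.2.** *Let $S=\mathbb R$ or $\mathbb C$. Assume (1.3), $0<r\le2/(5\ell)$ and $U(x^*,r)\subseteq D$. For $x_{-1},x_0\in U(x^*,r)$, method (1.2) is well defined, stays in $U(x^*,r)$ and converges to $x^*$. Moreover,*

$$|x_n-x^*|\le\frac2{5\ell}\,\kappa^{f_n},\qquad\kappa=\frac{5\ell}2\max\{|x_{-1}-x^*|,|x_0-x^*|\}<1,$$

*where $f_{-1}=f_0=1$ and $f_{n+1}=f_n+f_{n-1}$.*

*Proof.* Assume (2.2) and put $\varepsilon_n=5|x_n|/2$. If $\varepsilon_{n-1},\varepsilon_n<1$, Lemma 2.1 gives

$$\varepsilon_{n+1}\le\varepsilon_n(7\varepsilon_n+2\varepsilon_{n-1})/9\le\varepsilon_n.$$

All assertions follow by induction. ∎

Now let $S=\mathbb R$ and $0<R\le\infty$. Let $r(\ell,R)$ be the largest $r\le R$ with the following property: for every twice differentiable $F$ satisfying (1.3) on $D=U(x^*,R)$, and all $x_{-1},x_0\in U(x^*,r)$, method (1.2) is well defined, stays in $D$ and converges to $x^*$.

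**Theorem 2.3.** *Let $S=\mathbb R$.*

(i) *If $\ell R\le2/5$, then $r(\ell,R)=R$. If $2/5\le\ell R\le128/75$, then*

$$r(\ell,R)=\frac{\sqrt{\ell^2R^2+6\ell R}-\ell R}{3\ell}.$$

(ii) *If $128/75\le\ell R\le\infty$, then*

$$\frac{0.64}{\ell}\le r(\ell,R)\le\frac{0.644}{\ell}.$$

*For starting points in $U(x^*,r(\ell,R))$, the convergence has R-order at least $(1+\sqrt5)/2$.*

We need three lemmas. In them $S=\mathbb R$, condition (2.2) holds on $D=(-R,R)$, and $2/5<R\le128/75<1.71$. A pair $(y,x)$ is called *opposite* if $yx<0$. Put $t_+=\max\{t,0\}$ and

$$H(x,v)=\frac{x^3}3-\frac{x^2}2+v\Big(x-\frac{x^2}2\Big)+\frac{v^3}3.$$

**Lemma 2.4.** *Let $y=-s<0<x$, $d=x+s$, $G=F'(x)$ and $I(v)=F(x)+(v-x)G$. Then $I$ is increasing, and $I(v)\le H(x,v)$ for $v\ge0$. For every $\lambda>0$,*

$$\frac{d^2}{2\lambda}(\lambda A-G)=F(y)-I\Big(\frac{d^2}{2\lambda}-s\Big)=F(y)-F(x)-G\,\frac{d(d-2\lambda)}{2\lambda}.\tag{2.3}$$

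*Furthermore:*

(a) *If $v\ge0$, $v\ge d^2/(2\lambda)-s$ and $F(y)\ge H(x,v)$, then $A>0$ and $z\ge x-\lambda$.*

(b) *Let $A>0$, $0<t<x$ and $\lambda=x-t$. Then $z\le t$ provided that*

$$E:=\frac{x^2}2+\frac{\lambda(s-2x)}3+\frac{x\,(2\lambda-d)_+^2}{2\lambda}\le t.\tag{2.4}$$

*Proof.* Write $F''(u)=1-u+g(u)$. By (2.2), $g\le0$ for $u<0$, and $0\le g(u)\le2u$ for $u>0$. In particular $G\ge x-x^2/2>0$, so $I$ is increasing. For $v\ge0$,

$$I(v)=\int_0^x(v-u)F''(u)\,du\le\int_0^x(v-u)(1-u)\,du+\int_0^v2u(v-u)\,du=H(x,v).$$

Identity (2.3) follows from $d^2A/2=F(y)-F(x)+Gd$. Under the hypotheses of (a) it gives $\lambda A\ge G>0$, which proves (a).

For (b), put $k(u)=2(u+s)/d^2$, so that $A=\int_{-s}^xkF''\,du$ by (2.1). Then

$$\lambda A-G=\lambda\Big(1-\frac{2x-s}3\Big)-x+\frac{x^2}2+\lambda\int_{-s}^0kg\,du+\int_0^x(\lambda k-1)g\,du.$$

The first integral is nonpositive. The function $\lambda k-1$ is affine, with slope $2\lambda/d^2$ and value $(2\lambda-d)/d$ at $x$. So the second integral is at most

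$$2x\int_0^x(\lambda k-1)_+\,du\le\frac{x(2\lambda-d)_+^2}{2\lambda}.$$

Hence $\lambda A-G\le E-t\le0$, that is, $z\le x-\lambda=t$. ∎

**Lemma 2.5.** *Let $(y,x)$ be an opposite pair.*

(a) *If $q\le p$, then $A>0$. Moreover, $|z|\le p/2$ when $zx<0$, and*

$$|z|\le Q(p,q):=\frac{q(2p-q)}{2(3+p-2q)}\qquad\text{when }zx>0.$$

*The function $Q$ increases with $p$ and $q$ for $0<q\le p<2$.*

(b) *If $p<q\le9/8$, then $A>0$. Moreover, $|z|\le0.9q$ when $zx<0$, and $|z|\le0.3q$ when $zx>0$.*

*Proof.* By reflection we may take $y=-s<0<x$.

(a) For $\lambda=x+s/2$ we have $d^2/(2\lambda)-s=x^2/(2x+s)\le x/3$. Since $x\le s<1.71$,

$$H(x,x/3)=\frac{29x^3}{162}-\frac{x^2}6\le\frac{x^2}2-\frac{x^3}6\le\frac{s^2}2-\frac{s^3}6\le F(y).$$

Lemma 2.4(a) gives $A>0$ and $z\ge-s/2$.

Next take $t=Q(s,x)\in(0,x)$ and $\lambda=x-t$. Then $2\lambda<d$, and (2.4) holds with equality. So $z\le t$. Monotonicity in $q$ follows from the defining formula, and monotonicity in $p$ from $Q=q-3(q-q^2/2)/(3+p-2q)$.

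(b) For $\lambda=1.9x$, the quantity $d^2/(2\lambda)-s$ is convex in $s\in[0,x]$, with endpoint values $5x/19$ and $x/19$. Also

$$H(x,5x/19)\le x^2(0.208x-0.236)<0\le F(y).$$

Hence $A>0$ and $z\ge-0.9x$.

For $t=0.3x$, the quantity $E$ is convex in $s\in[0,x]$, with endpoint values $31x^2/210$ and $4x^2/15$. Both are at most $0.3x$ when $x\le9/8$. So $z\le0.3x$. ∎

Call a pair of distinct points of $D$ *good* if the iteration started from it is well defined, stays in $D$ and converges to $0$. Pairs with $x=0$ are good. If $z\in D$ and $(x,z)$ is good, then so is $(y,x)$.

**Lemma 2.6.** *The following pairs are good:*

(a) *all pairs with $\max\{p,q\}<2/5$;*

(b) *opposite pairs with $\max\{p,q\}\le9/8$;*

(c) *if $R>9/8$, all pairs with $q\le0.291$, and all pairs with $p\le1$ and $q\le0.45$;*

(d) *if $R>9/8$, opposite pairs with $q\le1$.*

*Proof.* Part (a) is Theorem 2.2.

(b) Let $M=\max\{p,q\}$. We have $Q(M,M)=M^2/(2(3-M))\le0.3M$. By Lemma 2.5, $|z|\le0.9M$, and $|z|\le0.3M$ if $zx>0$.

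Suppose first that $zx>0$. The next iterate $z'$ satisfies $|z'|\le W(M,0.3M)\le0.6M$. If $zz'\ge0$, then $|z'|\le|z|<2/5$, and $(z,z')$ is good. Otherwise $(z,z')$ is an opposite pair with both moduli at most $0.6M$.

If $zx<0$, apply the same argument to the opposite pair $(x,z)$.

Thus within three steps we reach either a good pair or an opposite pair with both moduli at most $0.9M$. No iterate exceeds $M$ in modulus. Finitely many repetitions reduce the claim to (a).

(c) Since $p<1.71$, and

$$W(1.71,0.291)<1.122<9/8,\qquad W(1,0.45)<1.054<9/8,$$

we have $z\in D$ in both cases. If $zx<0$, apply (b) to $(x,z)$. Let $zx>0$. If $q\le0.291$, then $|z|\le q$, and (a) applies to $(x,z)$. In the second case $|z|\le V(1,0.45)<0.24$, so $(x,z)$ belongs to the first case.

(d) By (b) we may assume $p>9/8$, so Lemma 2.5(a) applies. If $zx<0$, then $|z|\le p/2<1$, and $(x,z)$ is good by (b). If $zx>0$, then $|z|\le Q(1.71,1)<0.45$, and $(x,z)$ is good by (c). ∎

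*Proof of Theorem 2.3.* Assume (2.2), so that $\ell=1$. The case $R\le2/5$ follows from Theorem 2.2. So does the assertion on the order, since a convergent sequence eventually stays in $U(0,2/5)$.

Put $\rho=(\sqrt{R^2+6R}-R)/3$. For finite $R$, this is the solution in $(0,1)$ of

$$W(\rho,\rho)=\frac{3\rho^2}{2(1-\rho)}=R.$$

It equals $0.64$ when $R=\bar a:=128/75$.

**Lower bounds.** Let $2/5<R\le\bar a$ and $x_{-1},x_0\in U(0,\rho)$. We show that $(x_{-1},x_0)$ is good. The lower bound in (ii) then follows by restricting $F$ to $U(0,\bar a)$.

By Lemma 2.1, $A_0\ge0.36$ and $|x_1|<R$. We may assume $x_0x_1\ne0$.

If $x_0x_1>0$, then $|x_1|<\rho$ and $|x_1|\le V(0.64,0.64)<0.375$. Hence $|x_2|<R$ and $|x_2|\le W(0.64,0.375)<0.46$. The pair $(x_1,x_2)$ is good by Lemma 2.6(a) if $x_1x_2\ge0$, and by Lemma 2.6(b) otherwise.

If $x_0x_1<0$ and $|x_1|\le9/8$, Lemma 2.6(b) applies to $(x_0,x_1)$. After a reflection, the remaining case is

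$$x_0=-s,\qquad x_1=a,\qquad0<s<0.64,\qquad9/8<a<R\le\bar a.$$

*Step 1: consequences of the long first step.* Since $a\le W(0.64,s)\le8s/3$, we have

$$s\ge3a/8,\qquad|F'(x_0)|=A_0(a+s)\ge0.36(a+s)\ge0.495a.\tag{2.5}$$

Moreover,

$$s|F'(x_0)|-F(x_0)=\int_{-s}^0|u|F''(u)\,du\le\frac{s^2}2+\frac{s^3}3.$$

It follows that $F(x_0)\ge s(0.36a-0.14s-s^2/3)$. Insert $s\le0.64$ in the parentheses, whose value remains positive, and then use $s\ge3a/8$. This gives

$$F(x_0)\ge P(a):=0.135a^2-0.0848a.\tag{2.6}$$

Put $\Delta(a,v)=H(a,v)-P(a)$. Since $\partial_a^2\Delta=2a-v-1.27$, this function is convex in $a\ge1$ whenever $v\le0.73$. Direct evaluation gives

$$\begin{aligned}\Delta(1,1/6)&<-0.13,&\Delta(\bar a,1/6)&<-0.004,\\ \Delta(1,0.38)&<-0.008,&\Delta(3/2,0.38)&<-0.015.\end{aligned}\tag{2.7}$$

*Step 2: $A_1>0$ and $-a\le x_2\le0.17a$.* Apply Lemma 2.4 to $(x_0,x_1)$. For $\lambda=2a$,

$$\frac{d^2}{2\lambda}-s=\frac{(a-s)^2}{4a}\le\frac{25a}{256}\le\frac16.$$

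By (2.6), (2.7) and convexity, $F(x_0)\ge H(a,1/6)$. Hence $A_1>0$ and $x_2\ge-a$.

Now take $t=0.17a$ and $\tau=s/a\in[3/8,1]$. Then $E=a^2h(\tau)$, where

$$h(\tau)=\frac12+\frac{0.83(\tau-2)}3+\frac{(0.66-\tau)_+^2}{1.66}.$$

The function $h$ is convex, with $h(3/8)<0.0994<\frac{17}{64}\cdot\frac38$ and $h(1)<0.224<\frac{17}{64}$. Thus $h(\tau)\le17\tau/64$, and $E\le17as/64\le0.17a$. Lemma 2.4(b) gives $x_2\le0.17a<0.291$.

In particular $x_2\in D$. If $x_2\ge-1$, then $(x_1,x_2)$ is good by Lemma 2.6(c) or (d). We may therefore assume

$$x_2=-w,\qquad1<w\le a.$$

*Step 3: consequences of the long second step.* We claim that

$$a>3/2,\qquad F(x_1)\le0.63a+0.19.\tag{2.8}$$

Keep the notation of Lemma 2.4 for $(x_0,x_1)$. For $\lambda=a+w$, the left side of (2.3) vanishes. Hence $F(x_0)=I(v_1)$, where

$$v_1=\frac{(a+s)^2}{2(a+w)}-s\le\frac{(a+s)^2}{2(a+1)}-s\le\frac{121a^2}{128(a+1)}-\frac{3a}8<0.38.$$

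The second inequality holds because the expression before it decreases in $s$ for $s<1$, and $s\ge3a/8$. For the third, the function of $a$ is convex, vanishes at $0$, and is less than $0.378$ at $\bar a$.

Therefore $P(a)\le F(x_0)\le H(a,0.38)$. By (2.7) and convexity, this forces $a>3/2$.

The function $I$ is affine and $(a+3v_1)/4<0.712$. So

$$F(x_1)=I(a)=4I\Big(\frac{a+3v_1}4\Big)-3I(v_1)\le4H(a,0.712)-3P(a).$$

The right side equals $4\Delta(a,0.712)+P(a)$ and is convex in $a$. It is less than $1.02$ at $a=3/2$ and less than $1.252$ at $a=\bar a$. At these points $0.63a+0.19$ equals $1.135$ and $1.2652$, respectively. This proves (2.8).

*Step 4: the third step.* The function $\psi(u)=-F'(-u)-u+u^2/2$ vanishes at $0$ and is nondecreasing on $[0,R)$, by (2.2). From (2.5) and (2.8),

$$\psi(s)\ge0.495\cdot1.5-(0.64-0.64^2/2)>0.3.$$

Since $s<1<w\le\bar a$, we obtain

$$\begin{aligned}G_2:=-F'(x_2)&\ge0.3+w-w^2/2\ge0.55,\\ F(x_2)&\ge w^2/2-w^3/6+0.3(w-s)\ge0.63w-0.192.\end{aligned}\tag{2.9}$$

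The last inequality uses $w^2/2-w^3/6\ge w/3$ on $[1,2]$.

Lemma 2.5(a), applied to $(x_1,x_2)$, gives $A_2>0$ and $x_3\le a/2<1$. For a lower bound on $x_3$, take $d=a+w$ and $\lambda=w-0.29$. Then

$$d-2\lambda=a-w+0.58,\qquad\frac d{2\lambda}\ge\frac w{w-0.29}\ge1.2.$$

The reflected form of (2.3), together with (2.8) and (2.9), yields

$$\begin{aligned}\frac{d^2}{2\lambda}(\lambda A_2-G_2)&\le(0.63a+0.19)-(0.63w-0.192)-0.66(a-w+0.58)\\&=-0.03(a-w)-0.0008<0.\end{aligned}$$

Hence $x_3=-w+G_2/A_2>-0.29$. Thus $x_3\in D$, and $(x_2,x_3)$ is good by Lemma 2.6(c) or (d). The lower bounds are proved.

**Upper bounds.** For $0<\delta<s<1$, define $F=F_{s,\delta}\in C^2(\mathbb R)$ by $F(0)=F'(0)=0$ and

$$F''(u)=1+u\quad(u\le-s),\qquad F''(u)=1-u\quad(u\ge-s+\delta),$$

with $F''$ affine in between. This function satisfies (2.2). Start from $x_{-1}=-s-\delta$ and $x_0=-s$. Then $A_0=1-s-\delta/3$ and $F'(x_0)=-s-s^2/2+O(\delta)$. As $\delta\to0$,

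$$x_1\to a(s):=\frac{3s^2}{2(1-s)}.$$

If $2/5<R<\infty$ and $\rho<s<\min\{R,1\}$, then $a(s)>R$, so $x_1\notin D$ for small $\delta$. Hence $r(1,R)\le\rho$, which completes (i).

For (ii), let $s\in[0.64,0.644]$ and write $a=a(s)$. On this interval $3+s-2a>0.14$. As $\delta\to0$, uniformly in $s$,

$$A_1\to\frac{3+s-2a}3,\qquad x_2\to-w(s),\qquad w(s):=\frac{a(a-2s)}{2(3+s-2a)}>1,$$

and

$$-F'(x_2)\to s^2+w(s)-w(s)^2/2.$$

We have $w(0.64)\approx1.606$ and $w(0.644)\approx2.694$. The last limit is therefore greater than $0.7$ at $s=0.64$ and less than $-0.5$ at $s=0.644$.

By continuity, for every small $\delta$ there is an $s$ in this interval with $F'(x_2)=0$ and $x_2\ne0$. After restriction to $(-R,R)$, the iteration either leaves the domain or stops at a point other than $0$. Letting $\delta\to0$ gives $r(1,R)\le0.644$. ∎

We turn to semi-local convergence. The next proof adapts the Kantorovich majorant argument, as used for the secant method by Potra and Pták [5].

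**Theorem 2.7.** *Let $S=\mathbb R$ or $\mathbb C$, and let $x_{-1},x_0\in D$ satisfy $F''(x_0)A_0\ne0$. Suppose that, for some $b,c,L>0$,*

$$|x_0-x_{-1}|\le b,\qquad|A_0^{-1}F'(x_0)|\le c,$$

$$|F''(x_0)^{-1}(F''(x)-F''(y))|\le L|x-y|\quad(x,y\in D).$$

*Put $\eta=c(1+Lb/3)$ and $f(t)=\eta-t+Lt^2/2$. Assume that*

$$2Lc\,(1+Lb/3)\le1,\tag{2.10}$$

*and that $\bar U(x_0,t^*)\subseteq D$, where $t^*$ is the smaller zero of $f$. Then method (1.2) is well defined and converges to a solution $x^*\in\bar U(x_0,t^*)$ of (1.1). Moreover, $|x_n-x^*|\le t^*-t_n$ for $n\ge0$, where*

$$t_{-1}=-b,\qquad t_0=0,\qquad t_{n+1}=t_n+\frac{f(t_n)}{B_n},\qquad B_n=1-\frac{L(2t_n+t_{n-1})}3.$$

*In terms of $b,c,L$, neither (2.10) nor these error bounds can be improved.*

*Proof.* Normalize $F''(x_0)=1$, and put $d_n=t_n-t_{n-1}$. Then $d_0=b$, $d_1=c$, and $B_n=-f'(t_n)+Ld_n/3$. Inductively, the step from $t_n$ is positive and no longer than the Newton step for $f$. So $t_n$ increases and stays below $t^*$. Since $f(t_n)=B_nd_{n+1}\to0$, the limit is $t^*$. Taylor's formula gives

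$$f(t_n)=Ld_n^2/2+Ld_nd_{n-1}/3\qquad(n\ge1).$$

Suppose that $n\ge1$ and $|x_j-x_{j-1}|\le d_j$ for $0\le j\le n$; this holds for $n=1$. Then $|x_j-x_0|\le t_j$ for $0\le j\le n$. By (2.1),

$$|A_n|\ge B_n>0,\qquad|A_{n-1}-F''(x_{n-1})|\le Ld_{n-1}/3.$$

Consequently,

$$|F'(x_n)|=|F'(x_n)-F'(x_{n-1})-A_{n-1}(x_n-x_{n-1})|\le f(t_n),$$

and so $|x_{n+1}-x_n|\le d_{n+1}$. Convergence, the error bounds and $F'(x^*)=0$ follow.

For sharpness, take $F'=f$, $x_{-1}=-b$ and $x_0=0$. This example has the data $b,c,L$. If (2.10) holds, then $x_n=t_n$ for all $n$. If it fails, the iterates are real while $F'$ has no real zero. ∎

**Remark 2.8.** In (a)–(c) we take $\ell=1$.

(a) The formula in Theorem 2.3(i) cannot hold for all $R$: it exceeds $0.644$ when $R\ge1.75$.

(b) In Theorem 2.2 the constant $2/5$ cannot be replaced by any $r\in(2/5,1)$, even when $S=\mathbb C$. On $\bar U(0,r)$ let $F(0)=F'(0)=0$ and

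$$F''(u)=1+u\,\frac{r(\beta-u)}{r^2-\beta u},\qquad0<\beta<r.$$

The fraction is a Blaschke factor, so (2.2) holds. We have $F''(r)=1-r$, and $F'(r)\to r+r^2/2$ as $\beta\to r$. Hence $r-F'(r)/F''(r)<-r$ for $\beta$ near $r$. Starting points in $U(0,r)$ close enough to $r$ then give $|x_1|>r$.

(c) Under (2.2), even on all of $\mathbb R$, the worst-case radius is at most $0.4$ for Newton's method and at most $0.601$ for the secant method.

For Newton's method, fix $s\in(2/5,1)$ and a small $\delta>0$. Take $F$ even, with $F''(u)=1+u$ on $[0,s-\delta]$, $F''=\alpha$ on $[s,\infty)$, and $F''$ affine in between. The quantity $F'(s)-2s\alpha$ is positive at $\alpha=1-s$ and negative at $\alpha=1$. At a zero $\alpha$, the points $\pm s$ form a cycle.

For the secant method, use $F_{s,\delta}$ and the starting points chosen for it above. As $\delta\to0$, we have $x_1\to a=a(s)$ and $x_2\to sa/(2+s-a)$. The sum of these limits is $1.998$ at $s=0.6$ and exceeds $2.01$ at $s=0.601$. So for each small $\delta$, some intermediate $s$ gives $x_1+x_2=2$. Then $F'(x_1)=F'(x_2)\ne0$, and the secant method breaks down.

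(d) The hypotheses of [1, Theorem 2.2] imply $b+c/(1-q)\le R_A\le q/(3L)$, where $q\in(0,1)$ is its contraction parameter and $R_A$ is the radius of its ball. Hence $Lc\le1/12$ and $\eta\le c+b/36$. It follows that

$$f(R_A)\le\eta-(1-q/6)R_A\le0.$$

So (2.10) holds and $t^*\le R_A$. Theorem 2.7 therefore covers all these cases, and it allows $Lc$ to approach $1/2$ as $b\to0$.

## 3. Numerical examples

**Example 3.1.** As in [1], let $F(x)=e^x-x$ on $[-1,1]$. Then $x^*=0$, $\ell=e-1$ and $R=1$, so $\ell R>128/75$. The guaranteed radii are as follows.

| Result | Radius |
|---|---|
| [1, Theorem 2.1] | $6/(23\ell)\approx0.1518$ |
| Theorem 2.2 | $2/(5\ell)\approx0.2328$ |
| Theorem 2.3 | $0.64/\ell\approx0.3725$ |

**Example 3.2.** Take $F_{s,\delta}$ with $s=0.639$, $x_{-1}=-s-\delta$ and $x_0=-s$. As $\delta\to0$, the iterates $x_0,\dots,x_5$ tend to approximately

$$-0.639,\quad1.697,\quad-1.445,\quad0.362,\quad0.025,\quad-0.004.$$

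Two consecutive errors are more than twice the initial error. Nevertheless, Theorem 2.3 guarantees convergence for $\delta<0.001$.

**Example 3.3.** Let $F(x)=x^3-x$ on $\mathbb R$, with $x_{-1}=1.1$ and $x_0=1$. Then $L=1$, $b=0.1$, $A_0=6.2$, $c=10/31$ and $\eta=1/3$. The criterion of [1] fails because $Lc>1/12$, whereas (2.10) holds. Theorem 2.7 gives $t^*=1-1/\sqrt3$, which is exactly the distance from $x_0$ to the limit $x^*=1/\sqrt3$.
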